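# Squared Family MDPs: Regret Sublinear in the Feature Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared family MDPs model a transition density as the smoothed square of a $d$-dimensional linear statistic. The paper that introduced them proves regret $\tilde O(dH\sqrt T)$ over $T$ steps with horizon $H$, and general results on model-based RL improve this to $\tilde O(d\sqrt{HT})$. We show that linear dependence on $d$ is unnecessary. Under weaker assumptions, we obtain regret $\tilde O(d^{3/4}\sqrt{HT})$, together with a variance-dependent bound whose complexity factor is $\tilde O(d^{3/2})$ rather than $\tilde O(d^2)$. Under our assumptions, this factor is optimal up to logarithms. The main tool is a confidence set that controls a leverage-weighted fourth moment of the model error.

## 1 Introduction

Regret bounds for continuous reinforcement learning (RL) usually pay for the dimension twice. Estimating the model costs its metric entropy, and transferring the estimate to new state-action pairs costs an eluder dimension. With $d$ parameters the product is typically $d^2$, and its square root enters the regret.

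Anonymous (2026) follows this route for transitions drawn from squared families (Tsuchida et al., 2025). Theorem 4.6 of that paper gives regret $\tilde O(\max\{d,\sqrt{dH}\}H\sqrt T)$. The hidden factors are polynomial in the feature and parameter norms and in the inverses of the curvature and the smoothing level.

That analysis restricts the parameters to be normalised at every state-action pair. We observe that normalisation makes the *squared* model error a linear function of the parameter. Exploration can therefore be controlled by fourth moments of past errors. A likelihood confidence set bounds the relevant fourth moment by $\tilde O(d^2)$, which gains nothing. We construct a confidence set that bounds it by $\tilde O(d)$.

This paper makes three contributions.

- We construct the fourth-moment confidence set for arbitrary adaptively collected data (Theorem 4.4).
- We derive regret $\tilde O(d^{3/4}\sqrt{HT})$ and a variance-dependent refinement (Theorem 4.5). Neither depends on norm bounds, and smoothing is not required.
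- We prove that the complexity factor $d^{3/2}$ in the refinement is necessary, and give worst-case lower bounds of order $\sqrt{dHT}$ and $d^{2/3}\sqrt T$ (Theorem 5.1).

## 2 Related Works

**Sample Efficient RL.** The strongest earlier guarantee we know for this setting follows from Wang et al. (2025). Their optimistic likelihood algorithm has regret $\tilde O\big(\sqrt{D'\sum_k\mathrm{Var}_k}+HD'\big)$. Here $\mathrm{Var}_k$ is the return variance in episode $k$, and $D'$ is a Hellinger eluder dimension times a bracketing entropy. For squared families with constant curvature, this gives $D'=\tilde O(d^2)$. Our horizon and variance dependence is theirs, and our improvement over their bound is in the dimension.

| Result, for constant curvature | Worst-case regret | Variance-dependent complexity |
|---|---|---|
| Anonymous (2026), $d\ge H$ | $\tilde O(dH\sqrt T)$ | none |
| Wang et al. (2025), specialised | $\tilde O(d\sqrt{HT})$ | $\tilde O(d^2)$ |
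| Theorem 4.5 | $\tilde O(d^{3/4}\sqrt{HT})$ | $\tilde O(d^{3/2})$ |

Recent refinements for generalised linear models (Bakhtiari et al., 2025) and multinomial logistic MDPs (Boudart et al., 2026) improve the dependence on curvature or variance. Their leading terms remain linear in $d$.

**Confidence Sets and Robust Testing.** We combine several known devices:

- square-root likelihood weights (Zhang, 2006);
- confidence sets built from online predictions (Abbasi-Yadkori et al., 2012);
- Gaussian-perturbed least squares (Lu & Van Roy, 2017);
- bounded tests that tolerate Hellinger misspecification (Birgé, 2006; Baraud et al., 2017);
- PAC-Bayesian averaging (Catoni, 2007).

Here the perturbations provide a short description of a parameter, accurate at each step to a multiple of that step's leverage. Running tests on these descriptions produces the fourth-moment bound.

## 3 Preliminaries

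### 3.1 Markov Decision Processes

The learner plays $K$ episodes of length $H$ from a fixed initial state, and $T=KH$. The reward $r:S\times A\to[0,1]$ is known. Policies are deterministic and Markov, and may depend on the step. As in Anonymous (2026), each model is assumed to have an optimal policy.

Let $\mathbb P^\pi_\theta$ be the law of one episode under policy $\pi$ and parameter $\theta$, and let $V^\pi_\theta$ be its expected return. For the true parameter $\theta^*$ with optimal policy $\pi^*$,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^{\pi^*}_{\theta^*}-V^{\pi_k}_{\theta^*}\big).$$
We write $\mathrm{Var}_k$ for the variance of the return under $\mathbb P^{\pi_k}_{\theta^*}$. The letter $C$ denotes an absolute constant that may change between occurrences.

### 3.2 Squared Families

Let $\mu$ be a probability measure on $S$. For each pair $x=(s,a)$, let $\psi(x,\cdot):S\to\mathbb R^d$ be a known square-integrable feature. The squared family kernel is
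$$\mathcal K(x)=\int\psi(x,y)\psi(x,y)^\top\mu(dy).$$
We write $\|v\|_M^2=v^\top Mv$ and use the Hellinger distance $\mathsf h(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$. It satisfies $\mathsf h^2/2\le\mathrm{TV}\le\mathsf h$.

## 4 Learning Squared Family Transition Dynamics

### 4.1 Definitions and Assumptions

**Definition 4.1 (Squared Family MDP; Anonymous, 2026).** For a smoothing level $\epsilon\in[0,1)$ and a normalised parameter $\theta$, the transition density with respect to $\mu$ is
$$p_\theta(y\mid x)=(1-\epsilon)\big(\psi(x,y)^\top\theta\big)^2+\epsilon .$$

**Assumption 4.2 (Normalisation).** The parameter $\theta^*$ lies in a known bounded set $\Omega\subset\mathbb R^d$, and $\theta^\top\mathcal K(x)\theta=1$ for all $\theta\in\Omega$ and all $x$.

**Assumption 4.3 (Curvature).** For a known $c\in(0,1]$, all $\theta,\theta'\in\Omega$ and all $x$,
$$\mathsf h\big(p_\theta(\cdot\mid x),p_{\theta'}(\cdot\mid x)\big)^2\ge c\|\theta-\theta'\|^2_{\mathcal K(x)} .$$

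Both hold in the setting of Anonymous (2026). Normalisation is part of the definition of its parameter set. For curvature, let $g(v)=\sqrt{(1-\epsilon)v^2+\epsilon}$, and let $\iota$ be the average of $g'$ between $\psi^\top\theta$ and $\psi^\top\theta'$. Then
$$\mathsf h^2=\int\iota^2\big(\psi^\top(\theta-\theta')\big)^2d\mu .$$
Assumption 4.4 of that paper is the matrix inequality $\int\iota^2\psi\psi^\top d\mu\succeq c_\epsilon\mathcal K(x)$. We need it only in the direction $\theta-\theta'$, with $c=c_\epsilon$.

Since $|g'|\le1$, we always have
$$\mathsf h\big(p_\theta(\cdot\mid x),p_{\theta'}(\cdot\mid x)\big)\le\|\theta-\theta'\|_{\mathcal K(x)}.\tag{1}$$
Normalisation gives the identity behind our analysis. For $\theta\in\Omega$,
$$\|\theta-\theta^*\|^2_{\mathcal K(x)}=2-2\theta^\top\mathcal K(x)\theta^*=\langle-2\mathcal K(x)\theta^*,\,\theta-\theta^*\rangle.\tag{2}$$
The vectors $\mathcal K(x)\theta^*$ span a space of dimension at most
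$$m:=\min\big\{d,\ \dim\operatorname{span}\{\mathcal K(x):x\in S\times A\}\big\}.$$

### 4.2 Regret Bounds for Squared Family RL

Fix $\delta\in(0,1/4]$ and set
$$L=\log\frac{5dT}{c\delta},\qquad \beta=\frac{4dL}{c},\qquad \mathcal G=\{1,2,4,\dots\}\cap[1,\beta/L].$$
Appendix A.1 gives coordinates in which $\|\theta\|_2^2\le4d$ on $\Omega$ and $\operatorname{Tr}\mathcal K(x)=d$. In these coordinates, fix a Euclidean $\delta/(T\sqrt d)$-net $\mathcal N\subset\Omega$ with $|\mathcal N|\le(1+4dT/\delta)^d\le e^{dL}$.

Index all transitions by $t\le T$, with state-action pair $x_t$ and next state $y_t$. Put $\mathcal K_t=\mathcal K(x_t)$ and $\|\cdot\|_t=\|\cdot\|_{\mathcal K_t}$. The information matrix and the leverage are
$$J_t=\frac{I}{4d}+\sum_{s\le t}\mathcal K_s,\qquad w_t=\operatorname{Tr}(J_t^{-1}\mathcal K_t).$$
The confidence set is built in three stages. Ties and undefined choices are resolved by fixed rules.

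**Forecasts.** Let $\hat\theta_t$ be the mean of the distribution $\nu_t(\theta)\propto\prod_{s<t}\sqrt{p_\theta(y_s\mid x_s)}$ on $\mathcal N$. Define
$$\Theta_n=\Big\{\theta\in\mathcal N:\sum_{t\le n}\|\theta-\hat\theta_t\|_t^2\le\beta\Big\}.$$

**Coarse Descriptions.** Let $Q$ be the standard Gaussian law on seeds $\omega=(\omega_1,\dots,\omega_T)\in(\mathbb R^d)^T$. For $\gamma\in\mathcal G$, define
$$\bar\theta^\gamma_t(\omega)=J_t^{-1}\sum_{s\le t}\big(\mathcal K_s\hat\theta_s+\sqrt\gamma\,\mathcal K_s^{1/2}\omega_s\big),\qquad R_t^\gamma=6\sqrt{\gamma Lw_t}.$$
Let $\vartheta_t^\gamma(\omega)$ be a point of $\mathcal N$ nearest to $\bar\theta_t^\gamma(\omega)$ in $\|\cdot\|_t$. The seeds that describe $\theta$ form the set
$$S_n^\gamma(\theta)=\{\omega:\|\vartheta^\gamma_t(\omega)-\theta\|_t\le R_t^\gamma\ \text{ for all }t\le n\}.$$
For $\theta\in\Theta_n$, this set has positive measure by Lemma A.2.

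**Tests.** Given seeds $\omega,\omega'$, let $p,q$ be the transition densities at $x_t$ under $\vartheta_t^\gamma(\omega)$ and $\vartheta_t^\gamma(\omega')$. With $0/0=0$, set
$$f_t^\gamma(\omega,\omega')=\mathbf 1\{\mathsf h(p,q)\ge20R_t^\gamma\}\,\frac{q(y_t)-p(y_t)}{q(y_t)+p(y_t)}.\tag{3}$$
Let $E_n^\gamma(\theta,\theta')$ be the $Q\otimes Q$-average of $\sum_{t\le n}f_t^\gamma$ over $S_n^\gamma(\theta)\times S_n^\gamma(\theta')$. It measures the evidence for $\theta'$ against $\theta$, and it is antisymmetric. Our confidence set is
$$\mathcal C_n=\big\{\theta\in\Theta_n:E_n^\gamma(\theta,\theta')\le12\beta/\gamma\ \text{ for all }\theta'\in\Theta_n,\ \gamma\in\mathcal G\big\}.\tag{4}$$

**Theorem 4.4 (Confidence Set Construction).** *Suppose Assumptions 4.2 and 4.3 hold and $\theta^*\in\mathcal N$. For any adaptive choice of actions, the following holds with probability at least $1-2\delta$. For every $n\le T$, we have $\theta^*\in\mathcal C_n$, and every $\theta\in\mathcal C_n$ satisfies*
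$$\sum_{t\le n}\|\theta-\theta^*\|_t^2\le4\beta,\qquad\sum_{t\le n}\frac{\|\theta-\theta^*\|_t^4}{w_t}\le\Gamma:=\frac{CdL^3}{c^3}.$$

Appendix A.2 contains the proof. The idea is that describing a parameter to squared error $\tilde O(\gamma w_t)$ at every step costs only $O(\beta/\gamma)$ nats. The steps with larger error can therefore carry total squared Hellinger error at most $O(\beta/\gamma)$. Summing over $\gamma$ bounds the fourth moment.

> **Algorithm 1: Multiscale Squared Family UCRL**
>
> For $k=1,\dots,K$:
> 1. Compute $\mathcal C_{(k-1)H}$ from (4). If it is empty, use $\mathcal N$.
> 2. Choose $(\theta_k,\pi_k)$ to maximise $V^\pi_\theta$ over this set and all policies.
> 3. Run $\pi_k$ for one episode and record its transitions.

**Theorem 4.5 (Regret Bound).** *Suppose Assumptions 4.2 and 4.3 hold, and let*
$$D=\frac{dL^3}{c}\min\Big\{m,\sqrt{m/c}\Big\}\le(d/c)^{3/2}L^3 .$$
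*For every $\theta^*\in\Omega$, with probability at least $1-4\delta$, Algorithm 1 satisfies both*
$$\mathrm{Regret}(K)\le C\sqrt{DHT}\qquad\text{and}\qquad\mathrm{Regret}(K)\le C\sqrt{D\sum_{k=1}^K\mathrm{Var}_k}+CHD .$$
*Moreover, $\sum_k\mathrm{Var}_k\le\tau T$, where $\tau=\min\{H,1/\epsilon\}$.*

The proof is in Appendix A.4. In particular, the regret is
$$\tilde O\big((d/c)^{3/4}\sqrt{HT}\big).$$
For fixed $c$ and fixed $\epsilon>0$, it is $\tilde O(d^{3/4}\sqrt T+Hd^{3/2})$. We also always have $D\le d^2L^3/c$, so small curvature never makes our bound worse than the earlier ones, apart from logarithms.

## 5 Lower Bounds for Squared Family RL

**Theorem 5.1 (Lower Bounds).** *In each case below there is a squared family satisfying Assumptions 4.2 and 4.3, with an absolute constant $c$, on which every algorithm has the stated expected regret for some $\theta^*\in\Omega$.*

*(a) For $d,H\ge2$, $\epsilon\in(0,1/2]$ and $T\ge d^2\tau$, the regret is at least $\sqrt{d\tau T}/C$. This family has $m=1$ and meets all assumptions of Anonymous (2026).*

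*(b) For sufficiently large $d$, $H=2$, $\epsilon=1/2$ and $K\ge d^3$, the regret is at least $d^{2/3}\sqrt T/C$.*

*(c) In the same range as (b), the regret is at least $d^{3/2}/C$, although every sequence of policies has $\sum_k\mathrm{Var}_k\le d^{3/2}$.*

The proofs are in Appendix B. Part (a) matches the leading dependence of Theorem 4.5 on $T$, $H$ and $\epsilon$. For constant kernels it also matches the dependence on $d$.

Part (b) shows that the rate $\sqrt d$ cannot extend to our whole class. By part (c), any guarantee of the form $\sqrt{D'\sum_k\mathrm{Var}_k}+HD'$ for our class must have $D'\ge d^{3/2}/C$.

## 6 Discussions

**Limitations.** Algorithm 1 needs a lower bound on the curvature and is not computationally efficient. We do not determine the exponent of $d$ in the worst-case $\sqrt T$ term. It lies between $2/3$ and $3/4$ under our assumptions. The instances in Theorem 5.1(b) and (c) use a finite parameter set and only directional curvature. Under the stronger assumptions of Anonymous (2026), we can therefore place the exponent only between $1/2$ and $3/4$.

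**Conclusions.** Normalisation makes the squared errors of a squared family linear in its parameter. Combined with fourth-moment confidence sets, this gives regret sublinear in the dimension and lowers the variance-dependent complexity from $d^2$ to $d^{3/2}$.

## A Proofs of the Regret Upper Bounds

### A.1 Notations

Let $\mathcal F_{t-1}$ contain everything observed before $y_t$, including $x_t$. Write $\mathsf h_t(\theta,\theta')$ for the Hellinger distance between the two transitions at $x_t$. Let $\mathcal T_k$ be the set of steps in episode $k$, and define
$$\Lambda_k(\theta)=\sum_{t\in\mathcal T_k}\|\theta-\theta^*\|_t^2 .$$

We choose coordinates using a barycentric spanner (Awerbuch & Kleinberg, 2008). Restricting to the span of $\Omega$ cannot increase $d$ or $m$, so assume that $\Omega$ spans $\mathbb R^d$. Take as a basis $d$ points of $\Omega$ whose absolute determinant is at least half the supremum. By Cramer's rule, all coordinates of points of $\Omega$ lie in $[-2,2]$. By normalisation, every diagonal entry of $\mathcal K(x)$ equals one. Hence $\|\theta\|_2^2\le4d$ and $\operatorname{Tr}\mathcal K(x)=d$.

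We use three properties of the leverage:
$$\|v\|_t^2\le w_t\|v\|_{J_t}^2,\qquad w_t\ge\frac1{2T},\qquad\sum_{t\le T}w_t\le dL.\tag{5}$$
The first bounds the operator norm of $J_t^{-1/2}\mathcal K_tJ_t^{-1/2}$ by its trace. The second follows from $J_t\preceq2dT\,I$. For the third, concavity of $\log\det$ gives $w_t\le\log(\det J_t/\det J_{t-1})$, and AM–GM gives $\det J_T/\det J_0\le(1+4dT)^d$.

Finally, let $p,p'$ be densities with $\eta=\mathsf h(p,p')$. The identity $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ and Cauchy–Schwarz give
$$|\mathbb E_{p'}f-\mathbb E_pf|\le2\eta\sqrt{\mathbb E_pf^2}+\eta^2\|f\|_\infty.\tag{6}$$

### A.2 Concentration

**Lemma A.1 (Forecast error).** *If $\theta^*\in\mathcal N$, then $\theta^*\in\Theta_T$ with probability at least $1-\delta$.*

*Proof.* Let
$$Z_n=\frac1{|\mathcal N|}\sum_{\theta\in\mathcal N}\prod_{t\le n}\sqrt{\frac{p_\theta(y_t\mid x_t)}{p_{\theta^*}(y_t\mid x_t)}},\qquad b_t=\frac12\sum_\theta\nu_t(\theta)\mathsf h_t(\theta,\theta^*)^2 .$$
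Then $\mathbb E[Z_t\mid\mathcal F_{t-1}]=(1-b_t)Z_{t-1}$, so $Z_n\exp(\sum_{t\le n}b_t)$ is a supermartingale starting at one. Also $Z_T\ge1/|\mathcal N|$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_tb_t\le\log(|\mathcal N|/\delta)\le2dL .$$
Curvature and Jensen's inequality give $b_t\ge\frac c2\|\hat\theta_t-\theta^*\|_t^2$, which proves the claim. □

**Lemma A.2 (Description length).** *For every history, every $\gamma\in\mathcal G$ and every $\theta\in\Theta_n$,*
$$Q(S_n^\gamma(\theta))\ge\tfrac12e^{-\beta/(2\gamma)} .$$

*Proof.* Hold the history fixed. The vector $\xi_t(\omega)=J_t^{-1}\sum_{s\le t}\mathcal K_s^{1/2}\omega_s$ is centred Gaussian with covariance at most $J_t^{-1}$. Thus $\|\xi_t\|_t^2/w_t$ is a weighted sum of squared standard Gaussians, with nonnegative weights of total at most one. Jensen's inequality gives $\mathbb E_Q\exp(\|\xi_t\|_t^2/(4w_t))\le\sqrt2$. The symmetric set
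$$B=\{\omega:\|\xi_t(\omega)\|_t^2\le4Lw_t\text{ for all }t\le n\}$$
therefore has measure at least $1-\sqrt2Te^{-L}\ge1/2$.

Define a shift by $\zeta_s=\gamma^{-1/2}\mathcal K_s^{1/2}(\theta-\hat\theta_s)$ for $s\le n$ and $\zeta_s=0$ otherwise. Then $\|\zeta\|_2^2\le\beta/\gamma$. For $\omega\in B$ and $t\le n$,
$$\bar\theta_t^\gamma(\omega+\zeta)-\theta=-J_t^{-1}J_0\theta+\sqrt\gamma\,\xi_t(\omega).$$
By (5), $\|J_t^{-1}J_0\theta\|_t^2\le w_t\,\theta^\top J_0\theta\le w_t$. The displayed vector thus has $\|\cdot\|_t$-norm at most $R_t^\gamma/2$. Since $\theta\in\mathcal N$, passing to a nearest point of $\mathcal N$ at most doubles this distance. Hence $B+\zeta\subset S_n^\gamma(\theta)$.

The classical Gaussian shift bound for symmetric sets finishes the proof:
$$Q(B+\zeta)=e^{-\|\zeta\|_2^2/2}\int_B\cosh\langle\zeta,\omega\rangle\,Q(d\omega)\ge\tfrac12e^{-\beta/(2\gamma)}.\qquad\square$$

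**Lemma A.3 (Robust test).** *Let $p,q,p^*$ be densities with $\mathsf h(p^*,p)\le\mathsf h(p,q)/20$, and let $f=(q-p)/(q+p)$. Then*
$$\mathbb E_{p^*}e^{f/4}\le e^{-\mathsf h(p,q)^2/40}.$$

*Proof.* Put $\chi=\int(q-p)^2/(p+q)\,d\mu$, so that $\chi\ge\mathsf h(p,q)^2$. We have $\mathbb E_pf+\mathbb E_qf=0$ and $\mathbb E_qf-\mathbb E_pf=\chi$, so $\mathbb E_pf=-\chi/2$. Also $\mathbb E_pf^2\le\chi$ and $|f|\le1$. By (6) and the triangle inequality in $L^2$,
$$\mathbb E_{p^*}f\le\Big(-\frac12+\frac1{10}+\frac1{400}\Big)\chi,\qquad\mathbb E_{p^*}f^2\le\Big(\frac{21}{20}\Big)^2\chi .$$
Since $e^v\le1+v+v^2$ for $|v|\le1$, we obtain $\mathbb E_{p^*}e^{f/4}\le1-\chi/40$. □

*Proof of Theorem 4.4.*

**Step 1: a mixture supermartingale.** Fix $\gamma\in\mathcal G$. With $p,q$ as in (3), define
$$G_t(\omega,\omega')=\mathbf 1\{\mathsf h(p,q)\ge20R_t^\gamma\}\,\mathsf h(p,q)^2,\qquad I_t(\omega)=\mathbf 1\{\|\vartheta_t^\gamma(\omega)-\theta^*\|_t\le R_t^\gamma\}.$$
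For fixed seeds, $p$, $q$, $R_t^\gamma$, $G_t$ and $I_t$ are $\mathcal F_{t-1}$-measurable. If both indicators equal one, (1) shows that Lemma A.3 applies to the true transition density. By Tonelli's theorem,
$$M_n=\iint\exp\Big(\sum_{t\le n}I_t(\omega)\big[f_t^\gamma/4+G_t/40\big]\Big)\,Q(d\omega)Q(d\omega')$$
is a nonnegative supermartingale with $M_0=1$.

Ville's inequality states that $\mathbb P(\sup_nM_n\ge a)\le1/a$. Hence, with probability at least $1-\delta$, we have $M_n\le|\mathcal G|/\delta$ for all $n$ and $\gamma$. We work on this event and that of Lemma A.1, so $\theta^*\in\Theta_n$ for all $n$.

**Step 2: coverage.** Let $\theta\in\Theta_n$. On $S_n^\gamma(\theta^*)\times S_n^\gamma(\theta)$, we have $I_t=1$ for every $t\le n$. Let $\bar G$ be the average of $\sum_{t\le n}G_t$ over this set. Restrict the integral to the set, then apply Jensen's inequality and Lemma A.2:
$$\frac14E_n^\gamma(\theta^*,\theta)+\frac1{40}\bar G\le\log\frac{4|\mathcal G|}\delta+\frac\beta\gamma\le\frac{3\beta}\gamma.\tag{7}$$
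For the last inequality, $|\mathcal G|\le4d/c$ bounds the logarithm by $2L$, and $L\le\beta/\gamma$. Since $\bar G\ge0$, (7) proves that $\theta^*\in\mathcal C_n$.

**Step 3: large errors have small total mass.** Now let $\theta\in\mathcal C_n$ and abbreviate $\mathsf h_t=\mathsf h_t(\theta,\theta^*)$. Antisymmetry gives $E_n^\gamma(\theta^*,\theta)\ge-12\beta/\gamma$, so (7) gives $\bar G\le240\beta/\gamma$.

If $\mathsf h_t\ge22R_t^\gamma$, then every seed pair in the product set satisfies
$$\mathsf h(p,q)\ge\mathsf h_t-2R_t^\gamma\ge\tfrac{10}{11}\mathsf h_t\ge20R_t^\gamma .$$
With $\alpha=132^2L$, it follows that
$$\sum_{t\le n}\mathsf h_t^2\,\mathbf 1\{\mathsf h_t^2\ge\alpha\gamma w_t\}\le\frac{300\beta}\gamma\qquad\text{for all }\gamma\in\mathcal G.\tag{8}$$

**Step 4: summing over scales.** Both $\theta$ and $\theta^*$ lie in $\Theta_n$, so $\sum_{t\le n}\|\theta-\theta^*\|_t^2\le4\beta$. Thus $\|\theta-\theta^*\|_{J_n}^2\le4+4\beta\le5\beta$. By (1) and (5), $\mathsf h_t^2/w_t\le5\beta$ for $t\le n$.

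Consider $\sum_{t\le n}\mathsf h_t^4/w_t$. The steps with $\mathsf h_t^2/w_t<\alpha$ contribute at most $4\alpha\beta$. Every other step has $\mathsf h_t^2/w_t\in[\alpha\gamma,2\alpha\gamma)$ for some $\gamma\in\mathcal G$, because $5\beta/\alpha\le\beta/L$. By (8), each such scale contributes at most $600\alpha\beta$.

As $|\mathcal G|\le3L$, the total is at most $C\beta L^2$. Curvature gives $\|\theta-\theta^*\|_t^4\le\mathsf h_t^4/c^2$, completing the proof. □

### A.3 Simulation Lemma

We need a truncated form of the Hellinger chain rule (Jayram, 2009; Foster et al., 2024), and include a proof.

**Lemma A.4.** *For every policy $\pi$ and every $\theta\in\Omega$,*
$$\mathsf h(\mathbb P^\pi_{\theta^*},\mathbb P^\pi_\theta)^2\le72\,\mathbb E^\pi_{\theta^*}\min\Big\{1,\sum_{t\le H}\|\theta-\theta^*\|_t^2\Big\}.$$

*Proof.* Write $P=\mathbb P^\pi_{\theta^*}$ and $P'=\mathbb P^\pi_\theta$, and take expectations under $P$. Let $Z_t$ be the square root of the likelihood ratio of $P'$ to $P$ after $t$ steps. Put
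$$Z^*=\max_{0\le t\le H}Z_t,\qquad b_t=\tfrac12\mathsf h_t(\theta,\theta^*)^2,\qquad X=\min\Big\{1,\sum_tb_t\Big\}.$$
Since $\mathbb E[Z_t\mid\mathcal F_{t-1}]=(1-b_t)Z_{t-1}$,
$$s:=\tfrac12\mathsf h(P,P')^2=1-\mathbb EZ_H=\mathbb E\sum_tZ_{t-1}b_t .$$

Let $\sigma$ be the first $t$ with $b_1+\dots+b_t>1$, or $H+1$ if there is none. The terms with $t<\sigma$ contribute at most $\mathbb E[Z^*X]$. Since $\{\sigma\le t\}\in\mathcal F_{t-1}$, the other terms contribute
$$\mathbb E\sum_{t\ge\sigma}(Z_{t-1}-Z_t)\le\mathbb E\big[Z_{\sigma-1}\mathbf 1\{\sigma\le H\}\big]\le\mathbb E[Z^*X].$$
Therefore $s\le18\,\mathbb EX+2\,\mathbb E(Z^*-9)_+$.

For $a>1$, let $F=\{Z^*>a\}$. Splitting $F$ by the first crossing time gives $P'(F)\ge a^2P(F)$. Hence
$$2s\ge\big(\sqrt{P'(F)}-\sqrt{P(F)}\big)^2\ge(a-1)^2P(F).$$
Integrating over $a\ge9$ yields $\mathbb E(Z^*-9)_+\le s/4$. Thus $s\le36\,\mathbb EX$, and (1) finishes the proof. □

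### A.4 Regret Bounds

*Proof of Theorem 4.5.* First suppose that $\theta^*\in\mathcal N$, and let $X_k=\min\{1,\Lambda_k(\theta_k)\}$. On the event of Theorem 4.4, Lemma A.5 below gives $\sum_kX_k\le CD$.

Let $\mathbb E_k$ denote expectation conditional on the episodes before $k$. Since $X_k\in[0,1]$, we have $\mathbb E_ke^{-X_k}\le e^{-\mathbb E_kX_k/2}$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_k\mathbb E_kX_k\le2\sum_kX_k+2\log(1/\delta).$$
By Lemma A.4, with probability at least $1-3\delta$, the true parameter is always retained and
$$\sum_k\mathsf h(\mathbb P^{\pi_k}_{\theta^*},\mathbb P^{\pi_k}_{\theta_k})^2\le CD.\tag{9}$$

For general $\theta^*$, take a nearest net point $\theta^\circ$. By (1), their transitions differ by at most $\delta/T$ in total variation. Coupling step by step, their episode laws differ by at most $\delta/K$, and the laws of the whole interaction differ by at most $\delta$. Hence, with probability at least $1-4\delta$ under $\theta^*$, the point $\theta^\circ$ is always retained and (9) holds with $\theta^\circ$ in place of $\theta^*$.

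On this event, let $\eta_k=\mathsf h(\mathbb P^{\pi_k}_{\theta^*},\mathbb P^{\pi_k}_{\theta_k})$. The triangle inequality and $\mathsf h^2\le2\,\mathrm{TV}$ give $\sum_k\eta_k^2\le CD$. Optimism gives
$$V^{\pi_k}_{\theta_k}\ge V^{\pi^*}_{\theta^\circ}\ge V^{\pi^*}_{\theta^*}-H\delta/K,$$
and so
$$\mathrm{Regret}(K)\le H+\sum_k\big(V^{\pi_k}_{\theta_k}-V^{\pi_k}_{\theta^*}\big).$$
Each summand is at most $H\eta_k$, by total variation. It is also at most $2\eta_k\sqrt{\mathrm{Var}_k}+H\eta_k^2$, by (6) applied to the centred return. Cauchy–Schwarz proves both regret bounds.

Finally, every transition kernel dominates $\epsilon\mu$, so it contracts the oscillation of a function by the factor $1-\epsilon$. Under a Markov policy, the rewards at steps $i$ and $j$ therefore have covariance at most $\frac14(1-\epsilon)^{|i-j|}$. Summing gives $\mathrm{Var}_k\le H\tau$. □

### A.5 Elliptical Potential Lemma

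**Lemma A.5.** *On the event of Theorem 4.4, $\sum_k\min\{1,\Lambda_k(\theta_k)\}\le CD$.*

*Proof.* Let $v_k=-2\sum_{t\in\mathcal T_k}\mathcal K_t\theta^*$. By (2),
$$\Lambda_k(\theta)=\langle v_k,\theta-\theta^*\rangle\qquad\text{for all }\theta\in\Omega .$$
The vectors $v_k$ span at most $m$ dimensions and satisfy $\|v_k\|_2\le2H\sqrt d$. They are nonzero because $\langle v_k,\theta^*\rangle=-2H$.

For positive weights $W_k$, define
$$U_k=\frac I{16d}+\sum_{i\le k}\frac{v_iv_i^\top}{W_i},\qquad e_k=\frac{\|v_k\|^2_{U_{k-1}^{-1}}}{W_k}.$$
Then $\det U_k=(1+e_k)\det U_{k-1}$. Whenever $\|U_K\|_{\mathrm{op}}\le9dT^2$, it follows that
$$\sum_k\min\{1,e_k\}\le2\log\frac{\det U_K}{\det U_0}\le2m\log(144d^2T^2)\le4mL.\tag{10}$$
We use two choices of weights.

**Step 1: leverage weights.** Take $W_k=\sum_{t\in\mathcal T_k}w_t$. By (5), $W_k\ge H/(2T)$, so $\|U_K\|_{\mathrm{op}}\le9dT^2$ and (10) applies. Cauchy–Schwarz within each episode and Theorem 4.4 give
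$$\|\theta_k-\theta^*\|^2_{U_{k-1}}\le1+\sum_{i<k}\frac{\Lambda_i(\theta_k)^2}{W_i}\le1+\sum_{t\le(k-1)H}\frac{\|\theta_k-\theta^*\|_t^4}{w_t}\le1+\Gamma .$$
Hence $\Lambda_k(\theta_k)\le\sqrt{(1+\Gamma)W_ke_k}$. At most $4mL$ episodes have $e_k>1$. Applying Cauchy–Schwarz to the others and using $\sum_kW_k\le dL$,
$$\sum_k\min\{1,\Lambda_k(\theta_k)\}\le4mL+\sqrt{(1+\Gamma)\cdot dL\cdot4mL}\le\frac{Cd\sqrt m\,L^3}{c^{3/2}}.$$

**Step 2: self-normalising weights.** Take $W_k=\|v_k\|_{U_{k-1}^{-1}}$ recursively, so that $e_k=W_k$. This is an online analogue of $\ell_1$ Lewis weights (Cohen & Peng, 2015). For every $z$,
$$\|z\|_{U_k}^2\le\|z\|_{U_{k-1}}^2+|\langle v_k,z\rangle|\,\|z\|_{U_{k-1}},$$
and so
$$\|z\|_{U_k}\le\|z\|_{U_0}+\frac12\sum_{i\le k}|\langle v_i,z\rangle| .$$
This gives $\|U_K\|_{\mathrm{op}}\le(1+T\sqrt d)^2$, so (10) applies. It also gives $\|\theta_k-\theta^*\|_{U_{k-1}}\le1+2\beta$. Thus $\Lambda_k(\theta_k)\le(1+2\beta)e_k$, and the required sum is at most $CdmL^2/c$.

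Taking the smaller of the two bounds proves the lemma. □

## B Proofs of the Lower Bounds

### B.1 Constant Kernels

*Proof of Theorem 5.1(a).* We use Assouad's hypercube argument. Let $n=d-1$ and $\kappa=1/(8\tau)$. The states are $(j,\sigma)\in\{0,\dots,n\}\times\{\pm1\}$, with reward $(1+\sigma)/2$ and any fixed initial state. Set $\mu(0,\sigma)=(1-\kappa)/2$, and $\mu(j,\sigma)=\kappa/(2n)$ for $j\ge1$.

Actions are $a\in\{\pm1\}^n$, and parameters are $\theta=(\theta_1,u)$. From a state with sign $\sigma$, define
$$\psi^\top\theta=\begin{cases}\sqrt2\,\theta_1\mathbf 1\{\sigma'=\sigma\}&\text{at }(0,\sigma'),\\ \theta_1+\sigma'a_ju_j&\text{at }(j,\sigma'),\ j\ge1.\end{cases}$$
The features are bounded, and the kernel is always $\mathcal K=\operatorname{diag}(1,\kappa I/n)\succ0$. Take
$$\Omega=\big\{\theta:\theta^\top\mathcal K\theta=1,\ \theta_1\ge\sqrt{1-\kappa/(16n)},\ \|\theta\|_2\le2\big\}.$$
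This is the part of the ellipsoid with $\theta_1>0$ and $\|u\|_2\le1/4$. On its convex hull, $\theta_1\ge3/4$, and $\psi^\top\theta\ge1/2$ wherever $\psi\ne0$. Since $g'(v)\ge1/\sqrt{10}$ for $v\ge1/2$, the matrix curvature condition holds with constant $1/10$.

Draw $u$ uniformly from $\{\pm\Delta\}^n$, where $\Delta^2=n\tau/(16T)$. These parameters lie in $\Omega$ and share the same $\theta_1$. Flipping $u_j$ changes the density by at most $4\Delta$, on a set of $\mu$-mass $\kappa/n$ where both densities are at least $1/4$. Bounding KL by $\chi^2$, the divergence over the whole interaction is at most $64T\kappa\Delta^2/n=1/2$. By Pinsker's inequality, each coordinate of each action disagrees with $\operatorname{sign}(u)$ with probability at least $1/4$.

The sign of the state evolves according to
$$\mathbb E[\sigma'\mid\sigma,a]=\lambda\sigma+\frac{2(1-\epsilon)\kappa\theta_1}n\langle a,u\rangle,\qquad\lambda=(1-\epsilon)(1-\kappa)\theta_1^2\ge1-\frac5{4\tau}.$$
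The expected return is thus affine in the expected actions, and always playing $\operatorname{sign}(u)$ is optimal. At a step $i\le H/2$, we have $\sum_{0\le l<H-i}\lambda^l\ge3\tau/16$, so each wrong coordinate costs at least $\Delta/(60n)$. There are at least $T/3$ such steps. The average regret is at least $T\Delta/720\ge\sqrt{d\tau T}/C$. □

### B.2 Varying Kernels

*Proof of Theorem 5.1(b) and (c).* The construction combines polynomial designs (Nisan & Wigderson, 1994) with coset coding (Ozarow & Wyner, 1984). A hidden key supplies the curvature but is too long to help the learner.

Let $q\ge7$ be prime. Set $M=q$ for (b) and $M=1$ for (c), and let $n=Mq^2$. Choose the largest $q$ with $1+2n\le d$, and pad the parameter with zeros. By Bertrand's postulate, $q\asymp d^{1/3}$ in (b) and $q\asymp d^{1/2}$ in (c). For a small absolute constant $c_0$, set
$$\kappa=\frac{c_0Mq^3}K\le\frac{c_0}{Mq^3}.$$
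Take $\Delta=\sqrt\kappa$ in (b) and $\Delta=0$ in (c). In both cases, $\Delta^2\le\kappa M/q\le\kappa$.

**Step 1: keys.** Let $\mathcal U$ be the set of the $q^3$ polynomials of degree at most two over $\mathbb F_q$. We construct sets $Z_u\subset\{0,1\}^n$, indexed by $u\in\mathcal U^M$, with two properties:

- distinct sets are at Hamming distance more than $n/20$;
- any $\lfloor n/20\rfloor$ coordinates of a uniform element of $Z_u$ are independent and uniform.

A Hamming ball of radius $n/20$ has at most $2^{0.29n}$ points. By a union bound, with positive probability the span of $\lfloor0.29n\rfloor+1$ random binary vectors is orthogonal to no nonzero vector of weight at most $n/20$. All cosets of such a span have the second property. Greedy selection gives at least $2^{0.42n-1}\ge q^{3M}$ cosets with the first property.

**Step 2: the family.** Let $\Omega$ consist of the vectors
$$\theta=\big(1,\ (\mathbf 1\{u_b(i)=v\})_{b\le M,\ i,v\in\mathbb F_q},\ z\big),\qquad u\in\mathcal U^M,\ z\in Z_u .$$
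For an action $a\in\mathcal U^M$, put
$$X_{bi}=\mathbf 1\{u_b(i)=a_b(i)\},\qquad N_b=\frac1q\sum_iX_{bi},\qquad\bar N=\frac1M\sum_bN_b .$$
Then $N_b=1$ if $a_b=u_b$, and $N_b\le2/q$ otherwise.

From a separate initial state, the next state lies in one of five groups. The measure $\mu$ is uniform within each group. In the table, $\sigma\in\{\pm1\}$, $j\le n$, $v\in\{0,1\}$ and $\mu_0=1/2-\kappa/4-\kappa/(4q)$.

| Group | Index | Total $\mu$-mass | Amplitude $\psi^\top\theta$ |
|---|---|---|---|
| linear | $\sigma$ | $1/4$ | $1+\sigma\Delta\bar N$ |
| hit | $b$ | $\kappa/4$ | $N_b$ |
| key | $(j,v)$ | $\kappa/(4q)$ | $\sqrt2\,\mathbf 1\{z_j=v\}$ |
| hidden | $(b,i,\sigma)$ | $1/4$ | $\sqrt\kappa(X_{bi}-N_b)+\sigma\Delta(X_{bi}-\bar N)$ |
| rest | $(b,i)$ | $\mu_0$ | $\sqrt{(3-\kappa/q-(\kappa+\Delta^2)X_{bi})/(4\mu_0)}$ |

From every other state, the amplitude is identically one. All amplitudes are linear in $\theta$, since any function of one binary coordinate is affine in it.

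The squared amplitudes of the first four groups integrate to
$$\tfrac14\big(1+\kappa/q+(\kappa+\Delta^2)\bar N\big),$$
and the last group brings the total to one. This holds for every binary array $X$ and every $z\in\{0,1\}^n$. In particular, Assumption 4.2 holds.

**Step 3: curvature.** All amplitudes are at most two in absolute value, so all densities lie in $[1/2,5/2]$. Compare parameters $(u,z)$ and $(u',z')$ at an action $a$ in the initial state.

If $u=u'$, only the key amplitudes differ. They take values in $\{0,\sqrt2\}$, so curvature holds with an absolute constant.

If $u\ne u'$, let $\phi$ be the fraction of indices $b$ for which exactly one of $u_b,u_b'$ equals $a_b$. The average of $|X_{bi}-X'_{bi}|$ is at most $\phi+4/q$. The table and Jensen's inequality give
$$\|\theta-\theta'\|_{\mathcal K(x)}^2\le C\kappa(\phi+1/q).$$
The hit group contributes at least $\kappa\phi/C$ to $\mathsf h^2$. The key group contributes at least $\kappa/(Cq)$, by Step 1. This proves Assumption 4.3.

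**Step 4: the learner cannot find $u$.** Draw $u$ uniformly, and then draw $z$ uniformly from $Z_u$. In each episode, the first transition enters the key group with probability $\kappa/(4q)$, at a uniform index $j$, regardless of the action and parameter. These visits and indices can therefore be drawn in advance. Each visit depends on $z$ only through $z_j$, and no other observation depends on $z$.

By Markov's inequality, there are more than $n/20$ visits with probability at most $5c_0$. By Step 1, replacing $z$ with an independent uniform binary vector thus changes the joint law of $u$ and the history by at most $5c_0$ in total variation. We make this replacement.

Fix $b$, and define a reference model by setting $X_{bi}=0$ for every $i$ and every action. Step 2 shows that it is a valid model, and it does not depend on $u_b$. Condition on $(u,z)$ and bound KL by $\chi^2$. The divergence from the reference model to the actual one in a single episode is at most
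$$C\Big(\frac{\Delta^2N_b^2}{M^2}+\frac{\kappa N_b^4}M+\kappa^2\Big)\le\frac{C\kappa}M\big(q^{-3}+\mathbf 1\{a_b=u_b\}\big).$$
The first two terms on the left come from the linear and hit groups. The third covers the hidden and rest groups, whose densities change by $O(\kappa)$.

Under the reference model, $a_b=u_b$ has probability $q^{-3}$ in every episode. The total divergence, averaged over $(u,z)$, is therefore at most $Cc_0$. By Pinsker's inequality, in the original model and in every episode,
$$\mathbb P(a_b=u_b)\le q^{-3}+\sqrt{Cc_0}+5c_0\le\tfrac12$$
once $c_0$ is small enough. Hence $\mathbb E(1-N_b)\ge1/3$.

**Step 5: rewards.** For (b), give reward one at the linear state with $\sigma=+1$ and zero elsewhere. The value of an action is $\big(1+(1+\Delta\bar N)^2\big)/16$, so its regret is at least $\Delta(1-\bar N)/8$. The average total regret is at least
$$\frac{K\Delta}{24}=\frac{\sqrt{c_0}\,q^2\sqrt K}{24}\ge\frac{d^{2/3}\sqrt T}C .$$

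For (c), give reward one at the hit state and zero elsewhere. The value of an action is $\kappa(1+N_1^2)/8$, so the average total regret is at least
$$\frac{K\kappa}{24}=\frac{c_0q^3}{24}\ge\frac{d^{3/2}}C .$$
Every return is Bernoulli with mean at most $\kappa/4$. Thus $\sum_k\mathrm{Var}_k\le c_0q^3/4\le d^{3/2}$. □
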